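# Learning under Product Distributions: Subquadratic Generalization and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning under a product distribution on $N$ coordinates when the hypothesis class is only known to be simple along axis-parallel lines. Existing upper bounds on the sample complexity are quadratic in $N$, and existing lower bounds are linear. We determine the correct order. If the restrictions to lines obey the covering bound of a VC class of dimension $d$, then the worst-case sample complexity at accuracy $\epsilon$ is $\Theta(dN^{2-1/(d+1)}/\epsilon^2)$, with universal constants and no logarithmic factors. For sets that meet every such line in at most $k$ intervals, it is $\Theta(kN^{3/2}/\epsilon^2)$. Both rates hold for learning and for uniform estimation, and both are attained by the product of the empirical marginals. The upper bounds use a symmetrization argument in which all coordinates share one variance budget. The lower bounds use random unions of boxes whose sides come from finite geometries.

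## 1 Introduction

Classical generalization theory restricts the hypothesis class and leaves the data distribution arbitrary. In many stochastic optimization problems, such as auction design and optimal stopping, the situation is reversed. The hypotheses are very rich, but the coordinates of the data are independent. Independence can make an otherwise unlearnable class learnable. For example, the convex sets in $\mathbb R^N$ have infinite Vapnik–Chervonenkis (VC) dimension when $N\ge2$, yet their probabilities under a product distribution can be estimated uniformly. The reason is that each of them meets an axis-parallel line in an interval (Cai and Daskalakis, 2017).

In this paper, we ask how many samples are needed when a class is simple along lines in this sense. The standard argument replaces the marginals by their empirical versions one at a time and adds up $N$ errors. If the restrictions to lines have VC dimension $d$, it gives $O(dN^2/\epsilon^2)$ samples. On the other hand, the lower bounds that we know of are linear in $N$, and linear dependence is sufficient for finite supports and for strongly monotone problems (Guo et al., 2021). Lin (2022) asks for bounds that combine the complexity of the class with the product structure, and Holzman et al. (2026) raise quantitative questions about the VC dimension along lines. We show that, for fixed $d$, neither the linear nor the quadratic dependence is correct. Our results have two parts:

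**Subquadratic Generalization.** We prove that $O(dN^{2-1/(d+1)}/\epsilon^2)$ samples suffice. The main tool is a deviation bound that splits the sampling noise on each line into two parts. One part is nearly invisible to the class, and its contributions add over the coordinates. The other part has small Euclidean norm, and its contributions add in squares. For sets that meet every line in an interval, including convex sets, we obtain $O(N^{3/2}/\epsilon^2)$.

**Matching Lower Bounds.** We construct classes on which every learner needs this many samples, up to a universal constant. The match is exact under the covering condition that our upper bound uses, for unions of intervals, and for VC dimension one. If the VC dimension along lines is required to be literally at most $d\ge2$, our two bounds differ by a factor of order $N^{1/(d(d+1))}$. This factor is bounded once $d\ge\sqrt{\log N}$.

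## 2 Related Work

Two methods are directly comparable to ours. We discuss them first and then turn to the sources of our tools.

**Hybrid Arguments.** Cai and Daskalakis (2017) derive uniform convergence under product measures from uniform convergence of the one-dimensional sections. They apply it to *single-intersecting* sets, whose sections are intervals, and obtain a sample size quadratic in $N$. They pool all sections in a given direction into one class, but the argument also works line by line. Line-by-line dimensions appear in the work of Livni and Mansour (2019) on graph-based discriminators and of Coregliano and Malliaris (2024) on high-arity learning. Holzman et al. (2026) show that finiteness of such a dimension, which they call the linear VC dimension, characterizes uniform estimability for a family of distributions that includes products. Our upper bounds use the weaker line-by-line condition, while our main lower bound holds even under the pooled condition.

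**Hellinger Arguments.** Guo et al. (2021) show that $\tilde\Theta(Nk/\epsilon^2)$ samples are necessary and sufficient when every marginal has support size $k$. Building on Guo et al. (2019), they also obtain $\tilde O(N/\epsilon^2)$ for strongly monotone problems. Teng and Wang (2025) reach the latter rate for unit-demand pricing. These results exploit the tensorization of the Hellinger distance, and they require a small support or some form of monotonicity. Our deviation bound contains the finite-support bound and the hybrid bound as its two extreme cases.

**Other Connections.** The exponent $1/(d+1)$ is familiar from the entropy and local complexity of convex hulls of VC classes (Dudley, 1987; Ball and Pajor, 1990; Bousquet et al., 2002), and from boosting (Alon et al., 2021). Our one-dimensional splitting lemma adapts the partial coloring method of discrepancy theory (Matoušek, 1995; Giannopoulos, 1997). Our random boxes adapt the random DNF of Talagrand (1996a). Finite geometries are a standard source of set systems with large discrepancy (Matoušek, 1999). What we add is the reduction from $N$ coordinates to one in Theorem 4.2, and the constructions showing that the resulting rates are optimal.

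## 3 Learning as Product Empirical Optimization

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$, and let $\mathcal H$ be a class of functions $h:\mathcal X\to[0,1]$. We observe $n$ i.i.d. points from an unknown product distribution $D=D_1\otimes\cdots\otimes D_N$. We write $Dh$ for the expectation of $h$ under $D$, and we identify sets with their indicators. As usual, all functions and suprema are assumed measurable. Logarithms are natural.

**Definition 3.1.** The sample complexity $n(\mathcal H,\epsilon)$ is the least $n$ for which some, possibly randomized, learner returns $\hat h\in\mathcal H$ with $D\hat h\ge\sup_{h\in\mathcal H}Dh-\epsilon$ with probability at least $2/3$, for every product distribution $D$.

Let $\hat D_j$ be the empirical distribution of coordinate $j$, and set
$$\hat D=\hat D_1\otimes\cdots\otimes\hat D_N,\qquad Z_n=\sup_{h\in\mathcal H}|\hat Dh-Dh|.$$
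If $Z_n\le\epsilon/3$, then any $\epsilon/3$-maximizer of $\hat Dh$ is $\epsilon$-optimal. The same holds for any other uniform estimator of the expectations $Dh$. Hence upper bounds on $Z_n$ and lower bounds on $n(\mathcal H,\epsilon)$ together determine the complexity of both learning and uniform estimation.

A *line* is a pair $(j,z)$, where $z$ fixes all coordinates except the $j$-th. The *sections* of $\mathcal H$ on this line form the class
$$\mathcal H_{j,z}=\{x\mapsto h(x,z):h\in\mathcal H\}.$$

**Definition 3.2.** The *line dimension* of $\mathcal H$ is the largest pseudo-dimension of the classes $\mathcal H_{j,z}$. For binary classes, this is their largest VC dimension.

## 4 Subquadratic Generalization Guarantees

We derive bounds for two kinds of classes from a single deviation inequality. The first kind is described by a standard covering condition, imposed only on lines.

**Assumption 1.** There are $A\ge1$ and $d\ge1$ with the following property. For every line $(j,z)$, every finitely supported distribution $Q$ on $\mathcal X_j$, and every $r\in(0,1]$, the class $\mathcal H_{j,z}$ contains an $r$-net in $L_2(Q)$ of size at most $(A/r)^{2d}$.

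By Haussler's theorem, line dimension at most $d$ implies Assumption 1 with $A=6$. This remains true if one extra function is allowed on each line (Appendix A).

The deviation inequality is stated in terms of the following one-dimensional notion.

**Definition 4.1.** A class $\mathcal F$ has an *$(a,b)$-split* if, for all points $x_1^+,x_1^-,\dots,x_n^+,x_n^-$ in its domain, there is a map $w:\{\pm1\}^n\to\mathbb R^n$ such that, for uniform $\sigma\in\{\pm1\}^n$,
$$\mathbb E\sup_{f\in\mathcal F}|w(\sigma)\cdot\Delta f|\le a,\qquad \mathbb E\|\sigma-w(\sigma)\|_2^2\le b^2.$$
Here $\Delta f\in\mathbb R^n$ has entries $(f(x_i^+)-f(x_i^-))/(2\sqrt n)$.

**Theorem 4.2 (Deviation bound from splitting).** *If every $\mathcal H_{j,z}$ has an $(a,b)$-split, then for every product distribution,*
$$\mathbb EZ_n\le\frac{4Na+2\sqrt N\,b}{\sqrt n}.$$
*Moreover, $Z_n\le\mathbb EZ_n+\sqrt{N\log(1/\alpha)/(2n)}$ with probability at least $1-\alpha$.*

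The choice $w(\sigma)=\sigma$ gives $b=0$ and recovers the hybrid bound. If every $\mathcal X_j$ has $k$ points, the vectors $\Delta f$ span a space of dimension at most $k$. Projecting $\sigma$ onto its orthogonal complement gives a $(0,\sqrt k)$-split, which recovers the rate $\sqrt{Nk/n}$.

The reason behind the theorem is as follows. The hypothesis with the largest deviation depends on the samples of all $N$ coordinates. Its value at a given point is one bounded number, so the variance explained by a typical coordinate's sample is $O(1/N)$. Averaging over the other samples therefore leaves only a small neighborhood in the convex hull of $\mathcal H_{j,z}$. Balancing $a$ against $b$ exploits this localization.

**Theorem 4.3 (Guarantee under the covering condition).** *Under Assumption 1,*
$$\mathbb EZ_n\le38A\sqrt{\frac{d\,N^{2-1/(d+1)}}{n}}.$$
*Consequently, for a universal constant $C$, we have $Z_n\le\epsilon$ with probability at least $1-\alpha$ whenever*
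$$n\ge\frac{C}{\epsilon^2}\Big(A^2dN^{2-1/(d+1)}+N\log\frac1\alpha\Big).$$

The theorem places no restriction on the global complexity of $\mathcal H$, and the classes on different lines need not be related. Our second kind of class has ordered coordinates. Here the exponent of $N$ stays at $3/2$ however complex the sections are.

**Theorem 4.4 (Guarantee for bounded variation).** *Suppose that each $\mathcal X_j\subset\mathbb R$ and that every section has total variation at most $k$, where $k\ge1$. Then*
$$\mathbb EZ_n\le68\sqrt{kN^{3/2}/n}.$$

We give two applications.

**Convex and Single-Intersecting Sets.** Their sections have total variation at most $2$. Thus $O(N^{3/2}/\epsilon^2)$ samples suffice to estimate all their probabilities simultaneously. This improves the bound of Cai and Daskalakis (2017) by a factor $\sqrt N$.

**Polynomial Thresholds.** Consider the sets $\{p>0\}$, where $p$ has degree at most $k$ in each variable. Their VC dimension is exponential in $N$, but their sections have total variation at most $2k$. Thus $O(kN^{3/2}/\epsilon^2)$ samples suffice.

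## 5 Optimality of the Guarantees

We now show that no learner improves on these rates.

**Theorem 5.1 (Lower bounds).** *There are universal constants $c,\epsilon_0,N_0>0$ such that, for all integers $N\ge N_0$ and $d,k\ge1$, the following finite binary classes exist. Each bound holds for all $\epsilon\in(0,\epsilon_0]$.*

*(i) A class with $n(\mathcal H,\epsilon)\ge c\,dN^{2-1/(d+1)}/\epsilon^2$ such that, in each direction, all sections other than the constant $1$ belong to a single class of VC dimension at most $d$.*

*(ii) A class with $n(\mathcal H,\epsilon)\ge c\,kN^{3/2}/\epsilon^2$ whose sections are unions of at most $k$ intervals.*

*(iii) A class with $n(\mathcal H,\epsilon)\ge c\,N^{3/2}/\epsilon^2$ and line dimension one.*

In the hard instances, each marginal is a small perturbation of the uniform distribution on $K$ points, in the direction of an unknown sign vector. Detecting the signs takes about $NK/\epsilon^2$ samples. The difficulty is to find hypotheses that benefit from all $NK$ signs and still have simple sections.

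For (i) and (ii), we remove many random boxes from the product space. On any line, what remains is an intersection of complements of box sides. If these complements belong to an intersection-closed family, then so does every section, no matter how many boxes are removed. Subspaces over a finite field allow $K$ to be of order $dN^{1-1/(d+1)}$.

Combining Theorems 4.3, 4.4 and 5.1 gives our main conclusion.

**Corollary 5.2 (Optimal sample complexity).** *For $N\ge N_0$, $\epsilon\le\epsilon_0$, and integers $d,k\ge1$, the worst-case value of $\epsilon^2\,n(\mathcal H,\epsilon)$ is as follows. All implied constants are universal.*

| Condition on $\mathcal H$ | Worst-case $\epsilon^2\,n(\mathcal H,\epsilon)$ |
|---|---|
| Assumption 1 with $A=6$ | $\Theta(dN^{2-1/(d+1)})$ |
| Sections are unions of at most $k$ intervals | $\Theta(kN^{3/2})$ |
| Line dimension $1$ | $\Theta(N^{3/2})$ |
| Line dimension at most $d$, with $d\ge\sqrt{\log N}$ | $\Theta(dN^{2-1/(d+1)})$ |
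| Line dimension at most $d$, with any $d\ge2$ | $\Omega(dN^{2-1/d})$ and $O(dN^{2-1/(d+1)})$ |

For the last two rows, apply Theorem 5.1(i) with $d-1$ in place of $d$. Adding one function raises the VC dimension by at most one, and $N^{1/(d(d+1))}\le e$ when $d\ge\sqrt{\log N}$. In particular, the hybrid bound $dN^2/\epsilon^2$ has the correct order exactly when $d=\Omega(\log N)$.

## 6 Conclusion

We have determined how the cost of learning under a product distribution grows with the number of coordinates, for classes with polynomial covering numbers on lines. The exponent is $2-1/(d+1)$, and the product of the empirical marginals attains it. Two finer questions are not resolved here. One is the remaining factor $N^{1/(d(d+1))}$ for line dimension $2\le d<\sqrt{\log N}$. The other is whether convex sets need fewer samples than general single-intersecting sets.

# Supplementary Materials

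Appendix A states the known results that we use. Appendix B contains the proofs.

## A Probabilistic Background

**Lemma A.1 (Haussler, 1995).** *Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, let $Q$ be a distribution, and let $t\in(0,1]$. A subset of $\mathcal F$ with pairwise $L_1(Q)$ distances greater than $t$ has at most $e(d+1)(2e/t)^d$ elements.*

A maximal such subset with $t=r^2$ is an $r$-net in $L_2(Q)$. Since $e(d+1)\le(2e)^d$, its size is at most $(2e/r)^{2d}\le(6/r)^{2d}-1$. This justifies the remark after Assumption 1.

**Lemma A.2 (Šidák, 1967).** *For countably many centered, jointly Gaussian variables $Y_i$ and numbers $t_i>0$,*
$$\mathbb P(|Y_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le t_i).$$

**Lemma A.3 (Talagrand, 1996b).** *If $g$ is a standard Gaussian vector and $S$ is a closed set of positive probability, then $\mathbb E\,\mathrm{dist}(g,S)^2\le2\log(1/\mathbb P(g\in S))$.*

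This is the Gaussian transport inequality $W_2^2\le2\,\mathrm{KL}$, applied to the law of $g$ conditioned on $S$.

Finally, let $F\in[0,1]$ be a function of independent variables $Y_1,\dots,Y_N$. The variables $\mathbb E[F\mid Y_j]-\mathbb EF$ are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Therefore
$$\sum_j\mathrm{Var}\big(\mathbb E[F\mid Y_j]\big)\le\mathrm{Var}(F)\le\tfrac14.\tag{A.1}$$

## B Technical Proofs

### B.1 Proofs for Results in Section 4

**Proof of Theorem 4.2.** The data consist of $Nn$ independent entries, and changing one entry changes $Z_n$ by at most $1/n$. The high-probability statement is therefore McDiarmid's inequality.

We now bound the mean. We may assume that $\mathcal H$ is closed under $h\mapsto1-h$, since this changes neither $Z_n$ nor the splitting parameters.

*Symmetrization.* Let $X_{j,i}^{\pm}\sim D_j$, for $j\in[N]$ and $i\in[n]$, be independent. Let $\hat D^+$ and $\hat D^-$ be the two resulting product empirical distributions. Independence of the coordinates gives $\mathbb E\hat D^-h=Dh$, so
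$$\mathbb EZ_n\le\mathbb E\sup_h(\hat D^+h-\hat D^-h).$$
Swapping any collection of pairs $X_{j,i}^+,X_{j,i}^-$ preserves the joint law. We condition on all the points and swap them according to a uniform sign matrix $\sigma\in\{\pm1\}^{N\times n}$, with rows $\sigma_j$.

Let $\Omega=[n]\times\{\pm1\}$. Identify $v=((i_j,e_j))_{j\le N}\in\Omega^N$ with the point $(X_{j,i_j}^{e_j})_{j\le N}$, and put $s_j(i,e)=e\,\sigma_{j,i}$. Unless indicated otherwise, expectations over $v$ and $\sigma$ are uniform. For $\tau\in[-1,1]$, define
$$P^\sigma_\tau h=\mathbb E_v\Big[h(v)\prod_j\big(1+\tau s_j(v_j)\big)\Big].$$
The swapped empirical distributions are $P_1^\sigma$ and $P_{-1}^\sigma$. It thus suffices to bound $\mathbb E_\sigma[P_1^\sigma h_\sigma-P_{-1}^\sigma h_\sigma]$ for an arbitrary selection $\sigma\mapsto h_\sigma\in\mathcal H$. By differentiation in $\tau$, this quantity equals $\int_{-1}^1\sum_j\Gamma_j(\tau)\,d\tau$, where
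$$\Gamma_j(\tau)=\mathbb E_{\sigma,v}\Big[h_\sigma(v)\,s_j(v_j)\prod_{l\ne j}\big(1+\tau s_l(v_l)\big)\Big].$$

*The shared variance budget.* Fix $\tau\in(-1,1)$, and set
$$G_j(\sigma_j,v)=\mathbb E_{\sigma_{-j}}\Big[h_\sigma(v)\prod_{l\ne j}\big(1+\tau s_l(v_l)\big)\Big],\qquad Y_j=G_j-\mathbb E_{\sigma_j}G_j.$$
Since $s_j(v_j)$ has mean zero over $\sigma_j$, we have $\Gamma_j(\tau)=\mathbb E[s_j(v_j)Y_j]$.

For fixed $v$, let $Q_v$ be the law of $\sigma$ with density $\prod_l(1+\tau s_l(v_l))$ relative to the uniform law. Under $Q_v$ the rows are independent, and $G_j=\mathbb E_{Q_v}[h_\sigma(v)\mid\sigma_j]$. The density of each row is at least $1-|\tau|$, so
$$\mathbb E_{\sigma_j}Y_j^2\le\mathbb E_{\sigma_j}\big(G_j-\mathbb E_{Q_v}G_j\big)^2\le\frac{\mathrm{Var}_{Q_v}(G_j)}{1-|\tau|}.$$
Applying (A.1) under $Q_v$ and averaging over $v$ gives
$$\sum_j\mathbb EY_j^2\le\frac1{4(1-|\tau|)}.\tag{B.1}$$

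*Splitting on each line.* Fix $\sigma_j$ and $z=v_{-j}$. The weights in the definition of $G_j$ are nonnegative, have mean one, and do not depend on $v_j$. Hence, as a function of $v_j$, the variable $Y_j$ is a difference of two convex combinations of members of $\mathcal H_{j,z}$. Also,
$$\mathbb E_{v_j}[s_j(v_j)Y_j]=\frac{\sigma_j\cdot\Delta Y_j}{\sqrt n},\qquad\|\Delta Y_j\|_2^2\le\mathbb E_{v_j}Y_j^2.$$
Let $w$ be the splitting map of this line. Then
$$\sigma_j\cdot\Delta Y_j\le2\sup_{f\in\mathcal H_{j,z}}|w(\sigma_j)\cdot\Delta f|+\|\sigma_j-w(\sigma_j)\|_2\,\|\Delta Y_j\|_2.$$
Average over the independent variables $\sigma_j$ and $z$. By Cauchy–Schwarz, $\sqrt n\,\Gamma_j(\tau)\le2a+b(\mathbb EY_j^2)^{1/2}$. Summing over $j$ and using (B.1),
$$\sqrt n\sum_j\Gamma_j(\tau)\le2Na+\frac{b\sqrt N}{2\sqrt{1-|\tau|}}.$$
The integral of the right side over $(-1,1)$ is $4Na+2b\sqrt N$. ∎

**Proof of Theorem 4.3.** We first construct a family of splits.

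**Lemma B.1.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions satisfying the covering bound in Assumption 1. For every $r\in(0,A]$, the class $\mathcal F$ has an $(8r\sqrt d,\;3(A/r)^d)$-split.*

*Proof.* Fix the points $x_i^\pm$, and let $Q$ be their empirical distribution. The map $\Delta$ is a contraction from $L_2(Q)$ to Euclidean space. Put $M=(A/r)^{2d}$ and $r_l=2^{-l}r$. For each $l\ge0$, the set $T=\{\Delta f:f\in\mathcal F\}$ contains an $r_l$-net $T_l$ with $|T_l|\le M4^{dl}$. When $r_l>1$, a single point suffices.

For $l\ge1$, a *link of level $l$* is the difference between a point of $T_l$ and a chosen nearest point of $T_{l-1}$. There are at most $M4^{dl}$ such links, each of norm at most $r_{l-1}$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(T_0)^\perp$, and let $t_l=\sqrt{2dl\log8}$. Define the closed convex set
$$S=\{y\in\mathbb R^n:|y\cdot\Pi u|\le t_lr_{l-1}\text{ for all }l\ge1\text{ and all links }u\text{ of level }l\}.$$
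Every point of $T$ is a limit of net points. Every net point is a point of $T_0$ plus at most one link from each level. Thus, for $y\in S$,
$$\sup_{t\in T}|\Pi y\cdot t|\le\sum_{l\ge1}t_lr_{l-1}\le6r\sqrt d,\tag{B.2}$$
where we used $\sum_{l\ge1}2^{-l}\sqrt l\le\sqrt2$.

A standard Gaussian vector $g$ violates a given constraint of level $l$ with probability at most $e^{-t_l^2/2}=8^{-dl}$. By Lemma A.2 and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$\mathbb P(g\in S)\ge\exp\Big(-2M\sum_{l\ge1}2^{-dl}\Big)\ge e^{-2M}.$$
Let $y(g)$ be the point of $S$ nearest to $g$. Since $I-\Pi$ has rank at most $M$, Lemma A.3 gives
$$\mathbb E\|g-\Pi y(g)\|_2^2=\mathbb E\|(I-\Pi)g\|_2^2+\mathbb E\|\Pi(g-y(g))\|_2^2\le5M.\tag{B.3}$$

Finally, $\sigma=\mathrm{sign}(g)$ is uniform and satisfies $\sigma=\sqrt{\pi/2}\,\mathbb E[g\mid\sigma]$. Define $w(\sigma)=\sqrt{\pi/2}\,\mathbb E[\Pi y(g)\mid\sigma]$. Jensen's inequality, (B.2) and (B.3) give the claim, because $6\sqrt{\pi/2}\le8$ and $5\pi/2\le9$. ∎

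Now apply Theorem 4.2 and Lemma B.1 with $r=AN^{-1/(2d+2)}$. This gives
$$\sqrt n\,\mathbb EZ_n\le32A\sqrt d\,N^{1-\frac1{2d+2}}+6N^{\frac12+\frac d{2d+2}}\le38A\sqrt d\,N^{1-\frac1{2d+2}}.$$
The sample size bound follows from the last statement of Theorem 4.2. ∎

**Proof of Theorem 4.4.** On any finite set, a section $f$ can be written as a constant plus $\sum_tc_t1\{x\ge t\}$ with $\sum_t|c_t|\le k$. Constants vanish under $\Delta$. Half-lines satisfy the covering bound with $A=6$ and $d=1$. By Lemma B.1, their splitting map therefore gives an $(8kr,18/r)$-split of every $\mathcal H_{j,z}$. Take $r=k^{-1/2}N^{-1/4}$ in Theorem 4.2. ∎

### B.2 Proofs for Results in Section 5

All three constructions use the same family of distributions. Let $m=N-1$ and let $K$ be even. Let $U$ be the uniform distribution on $[0,1)\times[K]^m$, whose points we write as $(v_0,v)$. For functions on $[K]$, we write $\langle f,g\rangle=K^{-1}\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. Define
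$$\mathcal S=\{s\in\{\pm1\}^K:s(2i-1)=-s(2i)\text{ for all }i\le K/2\}.$$
Given $\rho\in(0,1]$, put $\lambda=\rho/\sqrt m$. For $\mathbf s=(s_1,\dots,s_m)\in\mathcal S^m$, let $D^{\mathbf s}$ be the product distribution with density $\prod_{j=1}^m(1+\lambda s_j(v_j))$ relative to $U$.

We say that a class $\mathcal H$ has *gain* $\eta\in(0,1]$ if $Uh=1/2$ for all $h\in\mathcal H$ and, for every $\rho\in(0,1]$,
$$\sup_{h\in\mathcal H}D^{\mathbf s}h\ge\tfrac12+\eta\rho\quad\text{for at least a }9/10\text{ fraction of }\mathbf s\in\mathcal S^m.$$

Our first lemma is an Assouad-type argument.

**Lemma B.2.** *If $\mathcal H$ has gain $\eta$, $m\ge80/\eta^2$, and $\epsilon\le\eta^2/8$, then*
$$n(\mathcal H,\epsilon)\ge\frac{\eta^4mK}{1280\,\epsilon^2}.$$

*Proof.* Set $\rho=2\epsilon/\eta\le\eta/4$. Suppose that $n$ is at most the stated bound, which equals $\eta^2mK/(320\rho^2)$. Draw $\mathbf s$ uniformly, and let $\hat h$ be the output of any learner.

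Put $g_j(x)=\mathbb E_U[\hat h\mid v_j=x]-1/2$. By (A.1), $\sum_j\|g_j\|^2\le1/4$. Expand the density of $D^{\mathbf s}$ as $1+\lambda\sum_js_j(v_j)+R$. By orthogonality, $UR=0$ and
$$UR^2=(1+\lambda^2)^m-1-m\lambda^2\le\rho^4.$$
Since $|\hat h-1/2|\le1/2$, it follows that
$$D^{\mathbf s}\hat h\le\tfrac12+\lambda\Psi+\tfrac12\rho^2,\qquad\Psi=\sum_j\langle g_j,s_j\rangle.\tag{B.4}$$

The likelihood factorizes over the signs $s_j(2i)$, so these signs remain independent given the data. Consider one sign, and condition on all the others. Removing its perturbation gives a reference distribution, relative to which one sample has $\chi^2$-divergence $2\lambda^2/K$. Hence the mutual information between this sign and the data is at most $2n\lambda^2/K$. By Pinsker's inequality, the posterior means $\bar s_j=\mathbb E[s_j\mid\text{data}]$ satisfy $\mathbb E\|\bar s_j\|^2\le4n\lambda^2/K$.

Condition on the data and the learner's randomness. The squared conditional mean of $\Psi$ is at most $\frac14\sum_j\|\bar s_j\|^2$. Its conditional variance is at most $\frac2K\sum_j\|g_j\|^2\le\frac14$. Therefore
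$$\mathbb E\Psi^2\le\frac{n\rho^2}K+\frac14\le\frac{\eta^2m}{160}.$$
By Markov's inequality, $\lambda\Psi\le\eta\rho/4$ with probability at least $9/10$. Together with (B.4) and the definition of gain, this shows that, with probability at least $4/5$,
$$\sup_hD^{\mathbf s}h-D^{\mathbf s}\hat h\ge\tfrac58\eta\rho>\epsilon.$$
So for some $\mathbf s$, the learner fails with probability at least $4/5$. ∎

The next lemma builds a class with constant gain from a set system on one coordinate. Let $\mathcal C$ be a family of subsets of $[K]$ that is closed under intersection and contains $\emptyset$ and $[K]$. Call $s\in\mathcal S$ *$\beta$-good* if there is a random set $C\in\mathcal C$ whose inclusion probabilities $p(x)=\mathbb P(x\in C)$, with average $\bar p$, satisfy
$$\bar p\le\frac12,\qquad\|p-\bar p\|\le\frac1{2\sqrt m},\qquad\langle p,s\rangle\ge\frac\beta{\sqrt m}.\tag{B.5}$$

**Lemma B.3.** *Let $\beta\in(0,1]$, and suppose that at least a $19/20$ fraction of $\mathcal S$ is $\beta$-good. Then there is a finite binary class with gain $\beta^2/22400$ whose sections in directions $1,\dots,m$ belong to $\mathcal C$, and whose sections in direction $0$ are initial segments of $[0,1)$.*

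*Proof.* For each $f:[K]^m\to\{0,1\}$ with all its sections in $\mathcal C$, define
$$h_f(v_0,v)=1\big\{v_0\le(1+f(v)-Uf)/2\big\}.$$
Let $\mathcal H$ be the class of these functions. A section of $h_f$ in a direction $j\ge1$ is empty, full, or a section of $f$. Moreover,
$$Uh_f=\tfrac12,\qquad D^{\mathbf s}h_f=\tfrac12+\tfrac12(D^{\mathbf s}f-Uf).$$
By Markov's inequality, for at least a $9/10$ fraction of $\mathbf s$, at least $m/2$ of the vectors $s_j$ are good. Fix such an $\mathbf s$ and any $\rho\in(0,1]$. It remains to find an admissible $f$ with $D^{\mathbf s}f-Uf\ge\beta^2\rho/11200$.

If $s_j$ is good, let $C_j$ be the random set from (B.5). Otherwise let $C_j=\emptyset$. Write $p_j$ for its inclusion probabilities, and set
$$u_j=\frac{\bar p_j-p_j}{1-\bar p_j},\qquad\Lambda(v)=\prod_{j=1}^m\big(1+u_j(v_j)\big)=\prod_{j=1}^m\frac{1-p_j(v_j)}{1-\bar p_j}.$$
Each $u_j$ has mean zero and satisfies $|u_j|\le1$ and $\|u_j\|^2\le1/m$. We have $\langle u_j,s_j\rangle\le-\beta/\sqrt m$ if $s_j$ is good, and $u_j=0$ otherwise. Hence
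$$U\Lambda=1,\qquad U\Lambda^4\le(1+11/m)^m\le e^{11},$$
$$D^{\mathbf s}\Lambda=\prod_j\big(1+\lambda\langle u_j,s_j\rangle\big)\le e^{-\beta\rho/2}\le1-\frac{\beta\rho}4.$$

Let $\kappa=\beta/1400$. Draw independent copies of the box $\prod_j([K]\setminus C_j)$, with independent sides. Let the number of copies be Poisson with mean $\kappa/\prod_j(1-\bar p_j)$. Let $f$ be the indicator of the set of points that no box covers.

On a line in direction $j$, the section of $f$ is the intersection of the sets $C_j$ over the boxes that meet the line. It is $[K]$ if there are no such boxes. Thus every section of $f$ belongs to $\mathcal C$. The number of boxes covering $v$ is Poisson with mean $\kappa\Lambda(v)$, so
$$\mathbb Ef(v)=e^{-\kappa\Lambda(v)}=1-\kappa\Lambda(v)+R(v),\qquad0\le R\le\tfrac12\kappa^2\Lambda^2.$$
We have $\chi^2(D^{\mathbf s}\|U)=(1+\lambda^2)^m-1\le2\rho^2$. Cauchy–Schwarz then gives
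$$|D^{\mathbf s}R-UR|\le\sqrt2\,\rho\cdot\tfrac12\kappa^2e^{11/2}\le175\kappa^2\rho.$$
Consequently,
$$\mathbb E[D^{\mathbf s}f-Uf]\ge\frac{\kappa\beta\rho}4-175\kappa^2\rho=\frac{\beta^2\rho}{11200}.$$
Some realization of $f$ attains at least this value. ∎

The last lemma supplies the set system that gives the optimal exponent.

**Lemma B.4.** *There is a universal $m_0$ such that the following holds for all integers $m\ge m_0$ and $d\ge2$. There are an even $K\ge d\,m^{1-1/(d+1)}/160$ and an intersection-closed family $\mathcal C$ on $[K]$, containing $\emptyset$ and $[K]$, such that $\mathcal C\setminus\{[K]\}$ has VC dimension at most $d$ and at least a $19/20$ fraction of $\mathcal S$ is $\frac1{18}$-good.*

*Proof.* Put $\gamma=1/(6\sqrt m)$. Let $q$ be a power of two with
$$20\gamma^{-2/(d+1)}\le q<40\gamma^{-2/(d+1)},$$
and set $\nu=q^{-1}(1-q^{-1})$ and $\theta=\gamma/\nu$. Since $d\ge2$, we have $\theta\le2q\gamma\le80\gamma^{1/3}$. Choose $m_0$ so that this is at most $1$. Let $K$ be the largest even integer not exceeding $d\nu/\gamma^2$. Since $d\nu/\gamma^2=d/(\theta\gamma)\ge12$,
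$$K\ge\frac{d\nu}{2\gamma^2}\ge\frac d{4q\gamma^2}\ge\frac{d\,m^{1-1/(d+1)}}{160}.$$

*The family.* Given vectors $a_1,\dots,a_K\in\mathbb F_q^{d+1}$, let $\mathcal C$ consist of $\emptyset$ and the sets $C_W=\{x:a_x\in W\}$, where $W$ ranges over all linear subspaces. This family is intersection-closed and contains $[K]$.

Suppose that $\mathcal C\setminus\{[K]\}$ shatters a set of at least two points. Each of the corresponding vectors lies outside a subspace containing the others, so they are linearly independent. They also lie together in a proper subspace. Hence there are at most $d$ of them.

*Choosing the vectors.* Fix $s\in\mathcal S$, and draw the $a_x$ independently and uniformly. Let $W$ range over the $J\ge q^d$ hyperplanes through the origin, and define
$$\xi_W(x)=1\{a_x\in W\}-\frac1q,\qquad L_W=\prod_{x\in[K]}\big(1+\theta s(x)\xi_W(x)\big)\ge0.$$
For fixed $W$, the variables $\xi_W(x)$ are independent, with mean zero and variance $\nu$. Thus
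$$\mathbb EL_W=1,\qquad\mathbb EL_W^2=(1+\gamma^2/\nu)^K\le e^d,$$
$$\mathbb E[L_W\xi_W(x)]=\gamma s(x),\qquad\mathbb E[L_W^2\xi_W(x)^2]\le4\nu e^d.$$
Two distinct hyperplanes intersect in codimension two, so the vectors $\xi_W$ are pairwise independent. Put
$$\bar L=\frac1J\sum_WL_W,\qquad y=\frac1J\sum_WL_W\xi_W.$$
Then $\mathrm{Var}(\bar L)\le e^d/q^d$ and $\mathbb E\|y-\gamma s\|^2\le4e^d/q^{d+1}$. Our choice of $q$ gives $q^d\ge6\cdot20^d$ and $q^{d+1}\ge20^{d+1}/\gamma^2$. By Chebyshev's inequality, the event
$$|\bar L-1|\le\tfrac12,\qquad\|y-\gamma s\|\le\tfrac\gamma2\tag{B.6}$$
fails with probability at most $(\frac23+\frac45)(e/20)^d<\frac1{20}$. Averaging over $s$, we can fix the vectors $a_x$ so that (B.6) holds for at least a $19/20$ fraction of $\mathcal S$.

For such an $s$, choose $W$ with probability $L_W/(J\bar L)$. The inclusion probabilities of $C_W$ are $p=1/q+y/\bar L$. By (B.6),
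$$\|p-\bar p\|\le3\gamma=\frac1{2\sqrt m},\qquad\bar p\le\frac1q+3\gamma\le\frac12,\qquad\langle p,s\rangle\ge\frac\gamma3=\frac1{18\sqrt m}.$$
This is (B.5) with $\beta=1/18$. ∎

**Proof of Theorem 5.1.** In each case we exhibit a class whose gain is a universal constant. Lemma B.2 then gives $n(\mathcal H,\epsilon)\ge c'mK/\epsilon^2$ for a universal $c'>0$, provided $N\ge N_0$ and $\epsilon\le\epsilon_0$. Since $m\ge N/2$, the stated bounds follow from the values of $K$ below.

*Part (ii).* Let $B=2\lceil\sqrt m\rceil$ and $K=kB$. Let $\mathcal C$ consist of $[K]$ and all subsets of size at most $k$. For $s\in\mathcal S$, a uniformly random $k$-subset of $\{x:s(x)=1\}$ has inclusion probabilities $p=(1+s)/B$. Hence every $s$ is $\frac14$-good, and Lemma B.3 applies. All sections of the resulting class are unions of at most $k$ intervals.

*Part (i).* For $d=1$, use the class from part (ii) with $k=1$. For $d\ge2$, apply Lemma B.3 to the family from Lemma B.4. In both cases, the sections in direction $0$ form a chain, which has VC dimension at most one.

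*Part (iii).* Let $K=2\lceil\sqrt m\rceil$. For $\mathbf s\in\mathcal S^m$, define
$$\Phi(v_0,v)=\Big(v_0+\frac1K\sum_jv_j\Big)\bmod1,\qquad\varphi_{\mathbf s}(v)=\frac12+\frac12\sin\Big(\frac1K\sum_js_j(v_j)\Big).$$
Let $\mathcal H$ consist of the functions $h_{\mathbf s}=1\{\Phi\le\varphi_{\mathbf s}\}$.

On a line in a direction $j\ge1$, the function $\Phi$ takes $K$ distinct values spaced $1/K$ apart, while $\varphi_{\mathbf s}$ varies by at most $1/K$. If two points $x,x'$ of the line satisfy $\Phi(x')<\Phi(x)\le\varphi_{\mathbf s}(x)$, then
$$\Phi(x')\le\varphi_{\mathbf s}(x)-1/K\le\varphi_{\mathbf s}(x').$$
Every section is therefore an initial segment in the order defined by $\Phi$. The same holds in direction $0$, along which $\varphi_{\mathbf s}$ is constant. This order does not depend on $\mathbf s$, so the line dimension is one.

Given $v$, the variable $\Phi$ is uniform on $[0,1)$. Thus $Uh_{\mathbf s}=U\varphi_{\mathbf s}=1/2$, and
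$$D^{\mathbf s}h_{\mathbf s}-\frac12=\frac12\,\mathrm{Im}\Big(\cos\frac1K+\mathrm i\lambda\sin\frac1K\Big)^m.$$
The modulus of this power is at least $\cos^m(1/K)\ge1-m/(2K^2)\ge7/8$. Its argument is $m\arctan(\lambda\tan(1/K))$, which lies in $[m\lambda/K,\,2m\lambda/K]\subset[\rho/4,\rho]$. Since $\sin t\ge t/2$ on $[0,1]$, the class has gain $1/20$. This completes the proof. ∎
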